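# A Two-Thirds Power Bound for Multiproduct Dynamic Pricing with Time-Varying Convex Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several products draw on fixed stocks of resources and must be sold by a deadline. Sales form a Poisson process whose intensity depends on prices and on time. Gallego and van Ryzin (1997) gave heuristics whose relative revenue loss falls like the inverse square root of sales volume, with a coefficient that depends on the highest price. We strengthen their bound for convex demand, which includes independent linear and log-linear demands with unrestricted nonnegative prices. If every product uses one unit each of at most $L$ resources and every stock is at least $B$, an explicit policy earns at least the fraction $1-4.1\,L^{1/3}B^{-2/3}$ of the deterministic upper bound. The guarantee does not depend on the prices, the size of the network, or the way demand varies over time. For $L\le\sqrt B$, there are linear instances on which no policy earns more than the fraction $1-\frac19L^{1/3}B^{-2/3}$ of that bound. The exponent $2/3$ extends to logit demand with bounded purchase odds.

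---

Most heuristics for network pricing start from a plan that would be optimal if demand were deterministic. Two kinds of guarantee are available for them. Guarantees of the first kind hold however demand changes during the season, but their relative loss is at best of order $B^{-1/2}$ at capacity $B$. Those of the second kind give a logarithmic or bounded absolute loss, but their constants depend on the demand function.

The difference matters when the customers who pay most arrive last, as they often do in travel. Constants of the second kind can then be arbitrarily large. This paper asks how much price adjustment can guarantee when nothing is assumed about the time profile of demand.

## 1. MODEL DESCRIPTION AND APPLICATIONS

We use the model of Gallego and van Ryzin (1997). There are $m$ resources with stocks $x^1,\dots,x^m$, and a sale of product $j=1,\dots,n$ consumes $a_{ij}$ units of resource $i$. Our main bound involves the data only through

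$$\sigma=\max_j\Big(\sum_{i=1}^m (a_{ij}/x^i)^2\Big)^{1/2},\tag{1}$$

which measures the size of one sale relative to capacity.

For an airline, resources are flight legs and products are itineraries. For a hotel, they are room-nights and stays. In both cases $a_{ij}\in\{0,1\}$. If no product uses more than $L$ resources and no stock is below $B$, then $\sigma\le\sqrt L/B$. The number of products plays no role, and each may have very small demand.

## 2. LITERATURE REVIEW

Gallego and van Ryzin (1997, Theorems 2 and 3) analyze a make-to-stock (MTS) and a make-to-order (MTO) heuristic, both of which post the deterministic prices. Their bounds on lost revenue are sums of highest prices multiplied by square roots of planned sales. When stocks and demand are scaled by $k$, the relative loss is $O(k^{-1/2})$, provided the deterministic prices are bounded.

Later work improves this rate on a fixed instance. Atar and Reiman (2012) introduce a bridge policy that steers sales toward their planned totals. Jasin (2014) obtains an $O(\log k)$ absolute loss under smoothness and interiority conditions. Ao et al. (2026) obtain a logarithmic loss for quadratic revenues without nondegeneracy. For stationary, nondegenerate problems, Wang and Wang (2022) show that re-solving the deterministic problem comes within a constant of the optimal policy. These bounds are not uniform over time-varying demand.

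Uniform guarantees have been studied mainly through prophet inequalities and the acceptance or rejection of requests. For one resource, Alaei (2014) obtains the ratio $1-1/\sqrt{B+3}$, and Jiang et al. (2021) find the best constants. For networks, Y. Ma et al. (2020) obtain $1/(1+L)$, which W. Ma et al. (2024) improve for Poisson arrivals. With large capacities, Amil et al. obtain a relative loss of order $L/\sqrt B$, and Bai et al. (2023) one of order $\sqrt{(\log B)/B}+L/B$. To our knowledge, no uniform guarantee with an exponent above $1/2$ was known, even for one product with time-varying linear demand.

Our construction borrows two ideas. Smirnov and Vershynin (2026) confine a symmetric random walk to a cube by a Metropolis rule with a stationary squared-cosine density. We use their density and their dimension-free calculation of its Fisher information. Our rate multiplier is twice the acceptance probability of Barker (1965). A sales process is not symmetric, so we must add a rule for releasing stock that preserves the density without ever exceeding the plan. We must also show that the resulting price movements do not lower the average price paid. The final balance between a linear and an inverse-square cost resembles the one behind the cube-root loss of Kim and Randhawa (2018) for pricing in queues.

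## 3. OUTLINE AND OVERVIEW OF MAIN RESULTS

Section 4 states the model and the convexity assumption, which is additional to the assumptions of Gallego and van Ryzin.

Section 5 analyzes two heuristics under that assumption. The first is a variant of the bridge policy, and recovers the known logarithmic rate with explicit constants when prices are bounded (Theorem 1). The second gives our main result (Theorem 2): the relative loss is at most $4.1\,\sigma^{2/3}$, whatever the prices and the time profile. Section 6 replaces convexity by a curvature condition that covers logit demand (Theorem 3).

Section 7 shows that, against the deterministic bound, the order $L^{1/3}B^{-2/3}$ is best possible for all $L\le\sqrt B$. It also gives a fixed linear instance, with unbounded prices, whose gap grows like $k^{1/3}$ up to a logarithmic factor (Theorem 4). Thus the logarithmic bounds do not extend to the full time-varying model. Finally, we show that MTS, MTO and re-solving have no uniform guarantee that tends to one.

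## 4. ASSUMPTIONS AND FORMULATIONS

### 4.1. Modeling Assumptions

The matrix $A=[a_{ij}]$ has nonnegative integer entries and nonzero columns $A^j$. Stocks are positive integers. At time $s\in[0,t]$, the firm chooses an intensity vector $\lambda$ from a convex set $\Lambda(s)\subset R^n_+$ containing zero, and charges the corresponding prices $p(\lambda,s)\ge0$. The revenue rate is

$$r(\lambda,s)=\sum_j\lambda^jp^j(\lambda,s).$$

A term with $\lambda^j=0$ is zero, even if the price is infinite. Demand is *regular*: $r$ is bounded, measurable in $s$, and continuous and concave in $\lambda$.

### 4.2. Formulation of the Stochastic and Deterministic Problems

A policy $H$ chooses a bounded, predictable intensity $\lambda_s\in\Lambda(s)$ for the vector $N_s$ of cumulative sales. It may randomize, and it must satisfy $AN_t\le x$ almost surely. Its expected revenue is $J^H=E\int_0^tr(\lambda_s,s)\,ds$, and $J^*=\sup_HJ^H$.

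The deterministic problem is

$$J^d=\max\Big\{\int_0^tr(\lambda(s),s)\,ds:\ \int_0^tA\lambda(s)\,ds\le x,\ \ \lambda(s)\in\Lambda(s)\Big\}.$$

We assume that it has a bounded measurable solution $\lambda_d(s)$, with prices $p_d(s)$, and that $J^d>0$. Let $\alpha^j=\int_0^t\lambda_d^j(s)\,ds$, so that $A\alpha\le x$.

Theorem 1 of Gallego and van Ryzin states that $J^*\le J^d$. Indeed, $E\lambda_s$ is feasible for the deterministic problem, and $r$ is concave.

### 4.3. Convex Demand and Special Cases

We call demand *convex* if the following hold for almost every $s$.

**(C1)** $\Lambda(s)$ contains the box $\{\lambda:0\le\lambda\le2\lambda_d(s)\}$.

**(C2)** On the part of this box where $\lambda^j>0$, the price $p^j(\cdot,s)$ is convex, and is nonincreasing in every coordinate.

*Independent Products.* Suppose each $\lambda^j(\cdot,s)$ is a continuous convex function of its own price that decreases to zero, and all nonnegative prices are allowed. Its inverse is convex, so (C2) holds.

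Condition (C1) also holds. A higher price uses less stock, so it cannot raise the revenue rate at the deterministic optimum. Hence, where $\lambda_d^j>0$, we have $p_d^j>0$, and the right derivative of demand at $p_d^j$ is at most $-\lambda_d^j/p_d^j$. By convexity, demand at price zero is at least $2\lambda_d^j$.

This case includes the linear and log-linear forms used in the examples of Gallego and van Ryzin, with time-varying coefficients.

*Substitutes.* Linear systems $p=a(s)-M(s)\lambda$, with $M(s)$ entrywise nonnegative, satisfy (C2). They are covered whenever (C1) holds.

Some assumption beyond regularity is needed. If all customers have the same reservation price and their expected number equals the stock $B$, every policy loses at least the fraction $e^{-B}B^B/B!\sim(2\pi B)^{-1/2}$ of $J^d$.

### 4.4. Relationship Between Stochastic and Deterministic Revenues

Our policies multiply the planned intensities by random factors. We write $\circ$ for the coordinatewise product.

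**Lemma 1.** *Suppose (C1) and (C2) hold at time $s$. Let $U$ be a random vector in $[0,2]^n$ such that*

$$E[U^jU^{j'}]\le E[U^j]\quad\text{for all }j,j'.\tag{2}$$

*Then*

$$E\,r(U\circ\lambda_d(s),s)\ge\sum_jE[U^j]\,\lambda_d^j(s)p_d^j(s).$$

**Proof.** Fix $j$ with $\lambda_d^jE[U^j]>0$. Let $\tilde E$ denote expectation under the probability measure with density $U^j/E[U^j]$. By (2), no coordinate of $\tilde EU$ exceeds one. Jensen's inequality and monotonicity give

$$\tilde E\,p^j(U\circ\lambda_d,s)\ge p^j((\tilde EU)\circ\lambda_d,s)\ge p_d^j.$$

Multiply by $\lambda_d^jE[U^j]$ and sum over $j$. $\square$

## 5. TWO ASYMPTOTICALLY OPTIMAL HEURISTICS

### 5.1. The Adjusted Make-to-Stock Policy

We begin with a version of the rule of Atar and Reiman (2012) and Jasin (2014). Let $\tau^j(s)=\int_s^t\lambda_d^j$ be the planned sales still to come.

**Adjusted Make-to-Stock (AMS) Policy.** Set aside $\lfloor\alpha^j\rfloor$ units of product $j$. When $Z^j$ of them remain and $\tau^j>0$, sell at intensity $U^j\lambda_d^j$, where $U^j=\min\{2,Z^j/(1+\tau^j)\}$. In addition, discard units at intensity $(Z^j/\tau^j-U^j)\lambda_d^j$.

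**Theorem 1.** *Let $p^j_{\max}=\sup\{p_d^j(s):\lambda_d^j(s)>0\}$. If demand is regular and convex, then*

$$J^{\rm AMS}\ge J^d-\frac94\sum_{j:\alpha^j>0}p^j_{\max}\log(1+\alpha^j).$$

**Proof.** The $Z^j$ are independent death processes with rate $\lambda_d^j/\tau^j$ per unit. Hence $Z_s^j$ is binomial with parameters $\lfloor\alpha^j\rfloor$ and $\tau^j(s)/\alpha^j$. Dropping indices, we have $\tau-1\le EZ\le\tau$ and $\operatorname{Var}Z\le EZ$.

It follows that $R=Z/(1+\tau)$ satisfies $E[R(1-R)]\ge0$. Since $U(1-U)\ge R(1-R)$, condition (2) holds for $j'=j$. It holds for $j'\ne j$ by independence. Also $(R-2)^+\le(R-ER)^2/4$, so

$$EU\ge\frac{\tau-1}{1+\tau}-\frac{\tau}{4(1+\tau)^2}\ge1-\frac{9}{4(1+\tau)}.$$

Apply Lemma 1 and use $\int_0^t\lambda_d^j/(1+\tau^j)\,ds=\log(1+\alpha^j)$. $\square$

This bound says nothing when a few prices are very high, or when many products have planned sales below one unit. The next policy handles both situations.

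### 5.2. The Buffer Policy

The idea is to release each resource gradually into a small buffer and to make all sales from the buffers. Fix $\epsilon\in(0,1)$ and a cap $\bar u\in[1,2]$. Let $w^i=\epsilon x^i$ and $Q=\prod_i(0,w^i)$. Define the probability density

$$f(y)=\prod_{i=1}^m\frac{2}{w^i}\sin^2\frac{\pi y^i}{w^i},\qquad y\in Q,$$

with $f=0$ outside $Q$. For $y\in Q$, put

$$b^j(y)=\frac{2f(y-A^j)}{f(y)+f(y-A^j)},\qquad u^j(y)=\min\{\bar u,(1-\epsilon)b^j(y)\}.$$

Let $\phi^j=u^jf$ on $Q$ and $\phi^j=0$ elsewhere. Finally, set

$$v^j(y)=\frac1{f(y)}\int_0^1\phi^j(y+\theta A^j)\,d\theta,\qquad y\in Q.\tag{3}$$

**Buffer (BUF) Policy.** Draw the initial buffer levels $Y_0$ from $f$. At time $s$, sell product $j$ at intensity $u^j(Y_{s-})\lambda_d^j(s)$. When it sells, subtract $A^j$ from $Y$. Between sales, release stock according to

$$\dot Y_s=\Gamma(Y_s,s),\qquad\Gamma(y,s)=\sum_j\lambda_d^j(s)\,v^j(y)A^j.\tag{4}$$

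Because $f$ is a product, $u^j$ and $v^j$ depend only on the buffers that product $j$ uses. The deterministic problem is solved only once.

We need three preliminary results. The first shows that stock is never released faster than planned.

**Lemma 2.** *We have $0\le v^j\le1-\epsilon$ on $Q$. The process $Y$ is well defined and stays in $Q$, and $AN_t\le x$ almost surely.*

**Proof.** Let $h(a,b)=2ab/(a+b)$, with $h(0,0)=0$. On $R_+^2$ this function is nondecreasing, Lipschitz and homogeneous of degree one. On all of $R^m$,

$$\phi^j(y)=\min\{\bar uf(y),\ (1-\epsilon)h(f(y),f(y-A^j))\}.$$

Thus $\phi^j$ is Lipschitz, and $u^j$ and $v^j$ are locally Lipschitz on $Q$.

Fix $y\in Q$ and let $\gamma=A^j\cdot\nabla\log f(y)$. Since $f$ is log-concave, $f(y+\theta A^j)\le f(y)e^{\gamma\theta}$ for every real $\theta$. Therefore, for $0\le\theta\le1$,

$$\frac{\phi^j(y+\theta A^j)}{f(y)}\le(1-\epsilon)\,h\big(e^{\gamma\theta},e^{\gamma(\theta-1)}\big)=(1-\epsilon)\frac{2e^{\gamma\theta}}{1+e^\gamma}.\tag{5}$$

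Integration gives

$$v^j(y)\le(1-\epsilon)\frac{\tanh(\gamma/2)}{\gamma/2}\le1-\epsilon,$$

where the quotient is read as one at $\gamma=0$.

The left side of (5) is at most 2. It vanishes unless $y^i+\theta a_{ij}<w^i$ and $y^i-(1-\theta)a_{ij}>0$ for every $i$. Hence

$$a_{ij}v^j(y)\le2\min\{y^i,\,w^i-y^i\}.\tag{6}$$

So solutions of (4) cannot reach the boundary of $Q$ in finite time, either forward or backward. A sale of $j$ has positive intensity only if $Y_{s-}-A^j\in Q$, and all intensities are bounded. The process is therefore well defined and stays in $Q$. Lastly,

$$AN_t=Y_0-Y_t+\int_0^t\Gamma(Y_s,s)\,ds\le\epsilon x+(1-\epsilon)A\alpha\le x.\qquad\square$$

The next lemma explains why the time profile of demand drops out of the analysis.

**Lemma 3.** *For every $T\in[0,t]$, the vector $Y_T$ has density $f$.*

**Proof.** Let $\Phi_{s,s'}$ be the flow of (4), and let $\nu(y,s)=\sum_j\lambda_d^j(s)u^j(y)$. Take a smooth function $\chi$ with compact support in $Q$ and $|\chi|\le1$. For $s\le T$ and $y\in Q$, define

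$$G(y,s)=\chi(\Phi_{s,T}y)\exp\Big(-\int_s^T\nu(\Phi_{s,s'}y,s')\,ds'\Big),$$

and put $G=0$ outside $Q$. This is the expectation, given $Y_s=y$, of $\chi(Y_T)$ times the indicator that no sale occurs in $(s,T]$.

Let $P_s$ be the law of $Y_s$. Splitting according to the last sale before $T$, if there is one, gives

$$\int\chi\,dP_T=\int G(y,0)f(y)\,dy+\int_0^T\sum_j\lambda_d^j(s)\int u^j(y)G(y-A^j,s)\,P_s(dy)\,ds.\tag{7}$$

We show that (7) also holds when every $P_s$ is replaced by $f(y)\,dy$. By (6), $G$ vanishes for $y$ outside a fixed compact subset of $Q$. It is Lipschitz in $(y,s)$. Differentiating along the flow shows that $\partial_sG=\nu G-\Gamma\cdot\nabla G$ almost everywhere. By (3) and a translation,

$$\begin{aligned}\int fv^j\,A^j\cdot\nabla G\,dy&=\int\phi^j(y)\int_0^1A^j\cdot\nabla G(y-\theta A^j,s)\,d\theta\,dy\\&=\int\phi^j(y)\,[G(y,s)-G(y-A^j,s)]\,dy.\end{aligned}$$

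Since $f\nu=\sum_j\lambda_d^j\phi^j$, it follows that for almost every $s$,

$$\frac d{ds}\int fG\,dy=\sum_j\lambda_d^j(s)\int u^j(y)G(y-A^j,s)f(y)\,dy.$$

Integrating over $[0,T]$ gives the second version of (7).

Subtract the two versions and take the supremum over $\chi$. All the measures are carried by $Q$, and $|u^jG|\le2$. Hence, in total variation norm,

$$\|P_T-f\|\le2\int_0^T\Big(\sum_j\lambda_d^j(s)\Big)\|P_s-f\|\,ds.$$

Gronwall's inequality completes the proof. $\square$

**Lemma 4.** *If $Y$ has density $f$, then*

$$E[b^j(Y)]=E[b^j(Y)^2]=1-\Delta_j,\qquad\text{where }\ 0\le\Delta_j\le\pi^2\sigma^2/\epsilon^2.$$

**Proof.** Write $f_j(y)=f(y-A^j)$, and read $0/0$ as zero. The reflection $y\mapsto w+A^j-y$ interchanges $f$ and $f_j$. Averaging an integral with its reflection gives

$$E[b^j(Y)^2]=\int\frac{4ff_j^2}{(f+f_j)^2}=\int\frac{2ff_j}{f+f_j}=E[b^j(Y)].$$

Both $f$ and $f_j$ integrate to one, so

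$$\Delta_j=\int\frac{(f-f_j)^2}{2(f+f_j)}\le\int\big(\sqrt f-\sqrt{f_j}\big)^2\le\int\big(A^j\cdot\nabla\sqrt f\big)^2=\pi^2\sum_i\Big(\frac{a_{ij}}{w^i}\Big)^2.$$

The second inequality is Cauchy–Schwarz along the segment from $y-A^j$ to $y$, applied to the Lipschitz function $\sqrt f$. In the last equality, the cross terms vanish because $\int_0^\pi\sin z\cos z\,dz=0$. Now use (1) and $w^i=\epsilon x^i$. $\square$

We can now state the main result.

**Theorem 2.** *Let demand be regular and convex, and suppose that $\epsilon=(2\pi^2\sigma^2)^{1/3}<1$. The buffer policy with this $\epsilon$ and $\bar u=2$ satisfies*

$$\frac{J^{\rm BUF}}{J^*}\ge\frac{J^{\rm BUF}}{J^d}\ge(1-\epsilon)\Big(1-\frac\epsilon2\Big)\ge1-4.1\,\sigma^{2/3}.$$

The factor $1-\epsilon$ pays for the stock reserved for the buffers. The other factor pays for keeping them within their limits. If $\epsilon\ge1$, the final bound is negative and holds for any policy.

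**Proof.** Since $b^j\le2$, the cap is inactive, and the multipliers at time $s$ are $U^j=(1-\epsilon)b^j(Y_{s-})$. Almost surely $Y_{s-}=Y_s$. By Lemmas 3 and 4 and the choice of $\epsilon$,

$$E[U^j]=(1-\epsilon)(1-\Delta_j),\qquad\Delta_j\le\epsilon/2.$$

The Cauchy–Schwarz inequality and Lemma 4 give

$$E[U^jU^{j'}]\le(1-\epsilon)^2\le E[U^j].$$

Thus Lemma 1 applies. For almost every $s$, the expected revenue rate is at least $(1-\epsilon)(1-\epsilon/2)\,r(\lambda_d(s),s)$. The policy is feasible by Lemma 2. Integrate over $s$, and note that $\frac32(2\pi^2)^{1/3}<4.1$. $\square$

**Remark.** The proof gives the guarantee separately for each product and at almost every time. It applies to any feasible plan satisfying (C1) and (C2), whether or not that plan is optimal.

In the sequence of problems studied by Gallego and van Ryzin, the $k$th problem has stocks $kx$ and demand $k\lambda(p,s)$. Its value of (1) is $\sigma/k$. The relative loss is therefore $O(k^{-2/3})$, even when prices are unbounded and their bounds are vacuous.

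## 6. A MODEL WITH NONCONVEX DEMAND

Convexity can be replaced by a bound on curvature relative to revenue. Let $\kappa\ge1$. We say that demand has *curvature at most $\kappa$* if, for almost every $s$, there are numbers $c^j\le p_d^j$ with the following property. For every $u\in[0,1+1/\kappa]^n$, we have $u\circ\lambda_d\in\Lambda(s)$ and

$$r(u\circ\lambda_d,s)\ge r(\lambda_d,s)+\sum_j\lambda_d^j\big[c^j(u^j-1)-\kappa p_d^j(u^j-1)^2\big].\tag{8}$$

**Theorem 3.** *Let demand be regular with curvature at most $\kappa$. Suppose that $\kappa^2\sigma\le1$ and $\rho=(\kappa\sigma^2)^{1/3}<1/2$. The buffer policy with $\epsilon=2\rho$ and $\bar u=1+1/\kappa$ satisfies*

$$J^{\rm BUF}/J^d\ge1-12\,(\kappa\sigma^2)^{1/3}.$$

**Proof.** Let $U^j=u^j(Y_{s-})$. Lemmas 3 and 4 give $E(b^j-1)^2=\Delta_j$. The cap removes at most $(b^j-1-1/\kappa)^+\le\kappa(b^j-1)^2/4$. Hence

$$0\le1-EU^j\le\epsilon+\Delta_j+\kappa\Delta_j/4.$$

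The cap moves the multiplier toward one, so

$$E(U^j-1)^2\le E\big((1-\epsilon)b^j-1\big)^2=1-(1-\epsilon^2)(1-\Delta_j)\le\epsilon^2+\Delta_j.$$

By (8), the relative loss is at most $\epsilon+\kappa\epsilon^2+\frac94\kappa\max_j\Delta_j$. We have $\kappa\rho\le1$ and $\kappa\Delta_j\le\pi^2\rho/4$. The loss is therefore at most $(6+9\pi^2/16)\rho<12\rho$. $\square$

*Logit Demand.* Suppose all nonnegative prices are allowed and

$$p^j(\lambda,s)=\beta\Big[a^j-\log\lambda^j+\log\Big(M-\sum_{j'}\lambda^{j'}\Big)\Big],$$

where $\beta>0$, $a^j$ and $M$ may depend on $s$. Let $S=\sum_j\lambda_d^j$, and let $o=S/(M-S)$ be the planned odds of a purchase. If $\kappa=1+2\sup_so(s)$ is finite, then the curvature is at most $\kappa$.

To check this, put $\delta^j=u^j-1$ and $\bar\delta=\sum_j\lambda_d^j\delta^j/S$. Then $o\bar\delta\le1/2$, and

$$p^j(u\circ\lambda_d,s)=p_d^j-\beta\log u^j+\beta\log(1-o\bar\delta).$$

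Where $\lambda_d^j>0$, the marginal revenue $c^j=p_d^j-\beta(1+o)$ is nonnegative by optimality. The new prices are thus positive, because $u^j/(1-o\bar\delta)\le(\kappa+1)/(\kappa-o)\le2$.

Now use $u^j\log u^j\le\delta^j+(\delta^j)^2$, and $\log(1-z)\ge-z-z^2$ for $z\le1/2$. The change in the revenue rate is at least

$$\sum_j\lambda_d^jc^j\delta^j-\beta\sum_j\lambda_d^j(\delta^j)^2-\beta\big(\tfrac32o+o^2\big)S\bar\delta^2.$$

Since $S\bar\delta^2\le\sum_j\lambda_d^j(\delta^j)^2$ and $\beta(1+o)^2\le\kappa p_d^j$, inequality (8) follows.

## 7. WORST-CASE EXAMPLES

### 7.1. A Network on Which the Bound Is Tight

Consider a journey with $L$ stages. Each stage is served by two flights, labeled $+1$ and $-1$, with $B$ seats each. The $n=2^L$ products are the itineraries $j=(j_1,\dots,j_L)\in\{-1,1\}^L$. Thus $\sigma=\sqrt L/B$.

Take bounded positive functions $\mu$ and $g$ on $[0,t)$, with $\int_0^t\mu=2B$. Give the products the independent linear demands

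$$p^j(\lambda,s)=1+\frac{g(s)}{\mu(s)}\Big(2-\frac{n\lambda^j}{\mu(s)}\Big),$$

and allow all nonnegative prices. Writing $\lambda^j=(1+\delta^j)\mu/n$, we have

$$r(\lambda,s)=\sum_j\lambda^j+g(s)\Big(1-\frac1n\sum_j(\delta^j)^2\Big).$$

Total sales cannot exceed $2B$. Hence $\delta=0$ solves the deterministic problem, and $J^d=2B+\int_0^tg$.

For a policy $H$, let $W=2B-\sum_jN_t^j$ and $q(s)=\frac1nE\sum_j(\delta_s^j)^2$. Then

$$J^d-J^H=EW+\int_0^tg(s)q(s)\,ds.\tag{9}$$

The first term is the cost of empty seats, and the second is the cost of moving prices. They cannot both be small.

**Lemma 5.** *Suppose that $K=\int_{s_0}^t\mu\ge L$ and that $g/\mu\ge\sqrt K/L$ on $[s_0,t)$. Then $J^d-J^*\ge0.36\sqrt K$.*

**Proof.** Fix a policy, and let $D_s^l=\sum_jj_lN_s^j$ for each stage $l$. The final numbers of empty seats on the two flights of that stage sum to $W$ and differ by $|D_t^l|$. Hence $|D_t^l|\le W$.

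Put $\eta=2/K\le2/L$, and choose $\omega$ with $1-\cos\omega=\eta$. Let $\xi^l(s)=E\exp(\mathrm i\omega D_s^l)$. Since $D_t^l$ is an integer,

$$1-|\xi^l(t)|\le|e^{\mathrm i\omega}-1|\,E|D_t^l|\le2EW/\sqrt K.\tag{10}$$

Define

$$d_0=\frac1n\sum_j\delta_s^j,\qquad d_l=\frac1n\sum_jj_l\delta_s^j,\qquad\Theta_s^l=-\eta d_0+\mathrm i\,d_l\sin\omega.$$

A sale of $j$ multiplies $\exp(\mathrm i\omega D^l)$ by $1-\eta+\mathrm ij_l\sin\omega$, and $\sum_jj_l=0$. Therefore, almost everywhere,

$$\frac{d\xi^l}{ds}=-\eta\mu\,\xi^l+\mu\,E\big[\exp(\mathrm i\omega D_s^l)\,\Theta_s^l\big].\tag{11}$$

The functions $1,j_1,\dots,j_L$ are orthonormal under the uniform distribution on products. Bessel's inequality gives $d_0^2+\sum_ld_l^2\le\frac1n\sum_j(\delta_s^j)^2$. As $\sin^2\omega\le2\eta$ and $\eta^2\le2\eta/L$, we obtain

$$\frac1L\sum_lE|\Theta_s^l|\le\Big(\frac1L\sum_lE|\Theta_s^l|^2\Big)^{1/2}\le\sqrt{2\eta q(s)/L}.$$

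Let $\tau(s)=\int_s^t\mu$ and $\zeta=\big(\frac1L\int_{s_0}^t\mu q\big)^{1/2}$. Solving (11) from $s_0$ gives

$$\frac1L\sum_l|\xi^l(t)|\le e^{-2}+\int_{s_0}^te^{-\eta\tau(s)}\mu(s)\sqrt{2\eta q(s)/L}\,ds\le e^{-2}+\zeta.$$

The last step uses Cauchy–Schwarz and $\int_{s_0}^t e^{-2\eta\tau}\mu\le1/(2\eta)$.

Together with (10), this shows that $EW\ge\frac12\sqrt K(1-e^{-2}-\zeta)$. The integral in (9) is at least $\sqrt K\zeta^2$. Since $\zeta^2-\zeta/2\ge-1/16$,

$$J^d-J^H\ge\sqrt K\Big(\frac{1-e^{-2}}2-\frac1{16}\Big)>0.36\sqrt K.\qquad\square$$

**Theorem 4.**

(a) *For all positive integers $L$ and $B$ with $L\le\sqrt B$, there is an instance with independent linear demands, all stocks equal to $B$, and products that use one unit each of $L$ resources, such that*

$$J^*/J^d\le1-\tfrac19L^{1/3}B^{-2/3}.$$

(b) *There is a fixed regular instance, with independent linear demands and unbounded prices, whose scaled versions satisfy*

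$$J_k^*/J_k^d\le1-0.12\,(k\log k)^{-2/3}\quad\text{for all large }k.$$

**Proof.** (a) Let $K=(LB)^{2/3}$, so that $L\le K\le B$. Take $t=2$ and $s_0=1$. Set $(\mu,g)=(2B-K,\,B/5)$ before time 1, and $(\mu,g)=(K,B)$ afterward. In the second period, $g/\mu=B/K=\sqrt K/L$. Since $J^d=3.2B$, Lemma 5 gives a relative gap of at least $0.1125\,L^{1/3}B^{-2/3}$.

(b) Take $L=B=t=1$ and $g=1$. Let $\tau(s)=2\exp(-s/(1-s))$, and put

$$\mu=-\tau'=\tau\log^2(2e/\tau).$$

This function is bounded, so intensities and revenue rates are bounded. The $k$th problem is the network above with data $(k,k\mu,k)$ in place of $(B,\mu,g)$, and $J_k^d=3k$.

Let $K=(k/\log^2k)^{2/3}$. For large $k$, we have $2e\le K\le2k/e$. Choose $s_0$ with $k\tau(s_0)=K$. The function $z\log^2(2e/z)$ increases on $(0,2/e]$. Hence, on $[s_0,1)$,

$$\mu\le\frac Kk\log^2\frac{2ek}K\le\frac Kk\log^2k=K^{-1/2}.$$

Lemma 5 now gives $J_k^d-J_k^*\ge0.36\,k^{1/3}(\log k)^{-2/3}$. Divide by $3k$. $\square$

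**Remark.** Part (a) does not need extreme fares. Its planned prices lie between $1$ and $1+(B/L^2)^{1/3}$. Taking $L=\lfloor\sqrt B\rfloor$ also shows that a loss of order $B^{-1/2}$ returns when products may use that many resources.

### 7.2. A Single Leg on Which the Earlier Heuristics Fail

Take one product, $B$ seats, $t=2$, and a parameter $M\ge2B$. Let $p=1-\lambda/M$ before time 1, and $p=M^2(1-M\lambda)$ afterward. The second-period revenue rate is maximized at $\lambda=1/(2M)$, where it equals $M/4$.

Saving one seat for that period shows that $J^*\ge M/4-O(1)$ as $M\to\infty$. A policy that has stock left at time 1 with probability $P$ earns at most $B+PM/4$. Its ratio to $J^*$ is thus at most $P+o(1)$.

The deterministic plan sells between $B-1/(2M)$ and $B$ seats in the first period. Under MTS and MTO, $P$ therefore tends to the probability that a Poisson variable with mean $B$ is less than $B$. This is at most $1/2$.

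Now suppose the deterministic problem is re-solved continuously. Each new plan either has slack capacity or leaves at most half a seat for the second period. While stock remains, the first-period intensity is thus at least $\min\{M/2,\ 1/(2(1-s))\}$. This integrates to $(1+\log M)/2$, so $P\to0$.

For every capacity $B$, then, the worst-case ratio to $J^*$ under linear demand is at most $1/2$ for MTS and MTO, and is zero for re-solving. For the buffer policy it is at least $1-4.1\,B^{-2/3}$.

## 8. CONCLUSIONS

For time-varying convex demand, unit resource requirements and $L\le\sqrt B$, the worst-case relative gap between the stochastic and deterministic problems lies between $\frac19L^{1/3}B^{-2/3}$ and $4.1\,L^{1/3}B^{-2/3}$. A local rule based on one deterministic solution attains this order.

We have not determined the best constant. With ours, the bound for a single resource improves on $1/\sqrt{B+3}$ only at capacities of several thousand. Our lower bounds concern $J^d$, and leave open whether a simple policy can do uniformly better against $J^*$. The buffer policy also changes prices continuously. It would be useful to know how few price changes preserve the exponent $2/3$.
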